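# Minimax Regret of Sleeping Dueling Bandits under Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed dueling bandits with stochastic preferences and an arbitrary fixed sequence of available sets. Saha and Gaillard (2021) proved a worst-case regret bound of $O(KT^{2/3})$ for this problem, and general contextual methods give $\tilde O(K\sqrt T)$. We determine the minimax regret, up to logarithmic factors, for the two standard classes of transitive preferences. Under strong stochastic transitivity it is $K^{3/4}\sqrt T$, once $T\ge K^{5/2}$. If the stochastic triangle inequality also holds, it is $\sqrt{KT}$, the same as when no arm sleeps. Neither result assumes a parametric model, and both can be combined with a logarithmic gap-dependent guarantee. The algorithms are not computationally efficient.

## 1 Introduction

In a dueling bandit problem [24], a learner repeatedly picks two of $K$ arms and sees a noisy comparison between them. In applications such as recommendation, only part of the catalogue can be offered at any one time. Saha and Gaillard [18] modelled this by letting arms *sleep*, and called the resulting problem DB-SPAA.

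> **Protocol.** A preference matrix $P$ and sets $S_1,\dots,S_T\subseteq[K]$ are fixed in advance and hidden. In round $t$ the learner sees $S_t$, chooses $x_t,y_t\in S_t$, and observes $o_t\sim\mathrm{Ber}(P(x_t,y_t))$. Regret is measured against the best arm of $S_t$.

With $\Delta=P-\frac12$, their main upper bound on the expected regret is
$$O\Big(\min\Big\{\sum_{j=2}^K\frac{K\log T}{\Delta(j-1,j)},\ KT^{2/3}\Big\}\Big).\tag{1}$$
They asked whether $T^{2/3}$ can be replaced by $\sqrt T$. This is now known [12]. The dependence on $K$ has remained between $\sqrt K$ and $K$, even under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Our contributions are the following.

**1.** Under SST, every algorithm has worst-case regret $\Omega(K^{3/4}\sqrt T)$ when $T\ge K^{5/2}$ (Theorem 1).

**2.** Under SST, the algorithm SlDB-LM has regret $O(K^{3/4}\sqrt T\log^{3/2}T)$ (Theorem 3).

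**3.** Under SST and STI, the algorithm SlDB-Audit has regret $\tilde O(\sqrt{KT})$ (Theorem 5). Up to logarithms, this is optimal even without sleeping.

**4.** Either bound can be attained together with $O(\sum_{i<j}\log T/\Delta(i,j))$ (Corollary 7). For positive gaps, one algorithm therefore improves both branches of (1).

The bound (1) is stated for all totally ordered preferences, whereas our upper bounds assume SST. However, the proof of (1) uses the inequality $\Delta(k,j)\ge\Delta(i,j)$ for $k\le i\le j$, which is one half of SST, and the follow-up [12] assumes SST explicitly. All the instances in the experiments of [18] satisfy both SST and STI.

**Related Works.** Sleeping bandits with numerical rewards were studied by Kleinberg et al. [13]. For dueling bandits without sleeping, a Condorcet winner already gives regret $O(\sqrt{KT})$ [19], so transitivity does not affect the minimax rate.

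With sleeping, Gaillard, Saha and Dan [12] obtained regret $\mathrm{poly}(K)\sqrt T$ under SST. The best nonparametric bound we know is $\tilde O(K\sqrt T)$. It follows from the sparring algorithm of Dudík et al. [7] applied to the $K!$ rankings, or from the optimistic equilibrium method of Saha and Krishnamurthy [20] restricted to $S_t$. Rates $\tilde O(\sqrt{dT})$ are known for $d$-dimensional linear utilities with a known link function whose slope is bounded below [4, 17]. Suk and Agarwal [22] separated SST from SST with STI in a different problem, where the preferences change over time.

We use several existing ideas:

- Section 4 uses the estimation-to-decisions principle [11], the Cauchy–Schwarz step of Russo and Van Roy [16], defensive forecasting [23], and the small entropy of SST matrices [21].
- Section 5 uses Auer's sample splitting [2], median elimination [9], weighted majority [15], and description-length bounds for adaptive choices [8, 14]. Its random sampling rates come from the precision sampling of Andoni, Krauthgamer and Onak [1].
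- Both sections use random reference arms, which appear in noisy maximum selection [10].

## 2 Problem Formulation

**Notations.** Throughout, $4\le K\le T$, the horizon $T$ is known, and $L=\lceil\log_2(KT)\rceil$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides an absolute power of $L$. We write $u_+=\max\{u,0\}$ and $D(i,j)=\max\{\Delta(i,j),0\}$. The centred outcome $z_t=o_t-\frac12$ has mean $\Delta(x_t,y_t)$.

**Setup.** The matrix $\Delta$ is antisymmetric and the arms have an unknown ranking. In the analysis of the algorithms we name arms by their rank, with arm 1 the best. The learner does not know these names. The two assumptions are:

- **SST:** $\Delta(i,k)\ge\Delta(j,k)$ for all $i\le j$ and all $k$.
- **STI:** $\Delta(i,k)\le\Delta(i,j)+\Delta(j,k)$ for all $i\le j\le k$.

Ties are allowed. The Plackett–Luce, Thurstone and equal-gap models satisfy both assumptions. Together the assumptions give
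$$D(a,c)\le D(a,b)+D(b,c)\qquad\text{for all }a,b,c.\tag{2}$$
Indeed, for $a<c$, use STI if $b$ lies between $a$ and $c$, and SST otherwise.

**Objective.** With $i_t^*=\min S_t$, the regret is
$$R_T=\sum_{t=1}^T\frac{\Delta(i_t^*,x_t)+\Delta(i_t^*,y_t)}2 .$$

## 3 Lower Bound

**Theorem 1.** For every algorithm:

(a) some SST instance has $\mathbb E R_T\gtrsim\min\{K^{3/4}\sqrt T,\ K^{1/3}T^{2/3}\}$;

(b) some instance satisfying SST and STI has $\mathbb ER_T\ge\sqrt{KT}/32$.

The minimum in (a) equals $K^{3/4}\sqrt T$ when $T\ge K^{5/2}$.

*Proof (sketch).* Each of about $K/4$ phases offers a new arm together with a large pool of tied arms. Either the new arm beats the pool by $\varepsilon$, or one hidden member of the pool beats it by about $\varepsilon\sqrt K$. Telling these cases apart takes about $\varepsilon^{-2}$ duels involving the new arm. In the second case those duels cost $\sqrt K/\varepsilon$. Appendix A gives the details. ∎

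**Remark 1.** In the second case the hidden arm ties with the pool, and the rest of the pool ties with the new arm. Yet the hidden arm beats the new arm. STI excludes this pattern.

## 4 SlDB-LM: A Near-Optimal Algorithm under SST

**Main ideas.** The algorithm combines two sources of information. The first is a forecaster, whose total squared error is $\tilde O(K)$ on the pairs actually played.

**Lemma 2.** Under SST there is an online forecaster with antisymmetric predictions $\hat\Delta_t\in[-\frac12,\frac12]^{K\times K}$ and the following property. Define, entrywise,
$$d_t=\big(|\hat\Delta_t-\Delta|-|\Delta|/8-1/T\big)_+ .$$
For any adaptively chosen duels fed to the forecaster, $\mathbb E\sum_t d_t(x_t,y_t)^2\lesssim KL$.

The definition of $d$ gives, entrywise,
$$\hat\Delta\le\tfrac98D+d+\tfrac1T,\qquad\text{and}\qquad \tfrac78\Delta\le\hat\Delta+d+\tfrac1T\ \text{ where }\Delta\ge0.\tag{3}$$

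The second source is pairwise confidence intervals. For $i\ne j$, let $n_t(i,j)$ count the duels between $i$ and $j$ before round $t$. Their interval is centred at the empirical gap (zero if there are no duels) and has length
$$w_t(i,j)=\sqrt{8L/\max\{1,n_t(i,j)\}}.$$
On the diagonal the interval is $\{0\}$ and $w_t=0$. Narrowing all $K^2$ intervals would be too expensive. We therefore favour those that involve a few random *landmark* arms.

Draw a uniformly random bijection $\mathrm{pos}:[K]\to[K]$. A *model* in round $t$ is a ranking of $S_t$ together with a gap matrix on $S_t$ that is SST for this ranking. A model is *plausible* if:

- its entries lie in the confidence intervals; and
- for every $s$, any $s$ consecutive arms of its ranking include one with $\mathrm{pos}\le4KL/s$.

> **Algorithm 1: SlDB-LM.** Set $\varepsilon=K^{3/4}L^{3/2}/\sqrt T$, $\alpha=\sqrt KL^2$ and $\phi(h)=16\sqrt K/\mathrm{pos}(h)$.
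>
> In round $t$, draw $(x_t,y_t)$ from a distribution on $S_t^2$ that minimizes the supremum, over plausible models, of the expectation of
> $$\frac{\Delta(i^*,x)+\Delta(i^*,y)}2-\frac{\alpha\,d_t(x,y)^2+\phi(y)\,w_t(x,y)^2}{\varepsilon}.\tag{4}$$
> Here $\Delta$, the best arm $i^*$ and $d_t$ are computed in the model. If no model is plausible, play any pair. Update the forecaster and the intervals.

**Theorem 3.** Under SST, SlDB-LM satisfies $\mathbb ER_T\lesssim K^{3/4}\sqrt T\,L^{3/2}$.

*Proof (sketch).* The two terms subtracted in (4) each sum to $O(K^{3/2}L^3/\varepsilon)$ in expectation. The theorem then follows from the next lemma. Full proofs are in Appendix B. ∎

**Lemma 4.** Whenever a plausible model exists, the min–max value of (4) is at most $100\varepsilon$.

## 5 SlDB-Audit: A Near-Optimal Algorithm under SST and STI

**Main ideas.** The algorithm shortens the list of candidates until only polylogarithmically many remain. On such a list, exponential weights over rankings has regret $\tilde O(\sqrt{KT})$.

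The difficulty is that one good arm hidden among $m$ candidates takes $m$ times longer to detect. We offset this by using hypotheses about only $\tilde O(K/m)$ random landmarks. Each hypothesis proposes a short list. An audit of the omitted arms shows which hypotheses to trust.

The algorithm is built from *modules*, each with its own state and private randomness. In every round a module is either idle, or receives an input and returns an output. After all outputs have been computed, at most one module is *scheduled*. If it is not idle, it may request one duel and update its state. All other states stay unchanged. A module *runs alone* if its inputs are a fixed sequence of length at most $T$ and it is scheduled in every round.

Let $c_0\le1$ be the absolute constant from Lemma 9, and put
$$\beta=c_0L^{-3},\qquad k=\lceil6L^2/\beta^2\rceil,\qquad m_0=6k/\beta .$$

**Lemma 5.1 (Shrink).** Assume SST and STI. Let $m\in[m_0,K]$ and $\delta\in[64/T,\frac12]$ be powers of two. There is a module $\mathrm{Shrink}(m,\delta)$ whose inputs are sets $B_t$ with $m\le|B_t|<2m$, and whose outputs are sets $O_t\subseteq B_t$ with $|O_t|\le2\beta m$. At the start it draws a set $R$ of landmarks, containing each arm independently with probability $k/m$.

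Let $b_t=\min B_t$. Say that round $t$ *fails* unless $O_t$ contains $b_t$ or some $y\in R$ with $\Delta(b_t,y)<\delta$. When the module runs alone:

(a) its duel in round $t$ lies within $B_t$, and involves any given arm with probability at most $3k/m$;

(b) the expected number of failed rounds is $\tilde O(K/\delta^2)$.

Let $\varepsilon_s=2^{-s}$, let $s_*$ be the least $s$ with $\varepsilon_s\le\frac12\sqrt{K/T}$, and now put $\varepsilon=\varepsilon_{s_*}$.

> **Algorithm 2: SlDB-Audit.** In round $t$, choose $a_0\in S_t$ by any fixed rule. For each stage $s=1,\dots,s_*$, set $a=a_{s-1}$ and $C=S_t$, and do the following.
>
> 1. For each of $2L^2$ levels, provided $|C|\ge2Lm_0$:
>    - A **Scale** module has its own forecaster from Lemma 2. It gives each $x\in C$ the least scale $\sigma(x)\in\{\varepsilon_s,2\varepsilon_s,\dots,\frac12\}$ with $\sigma(x)\ge\hat\Delta(a,x)$. If scheduled, it draws $x$ uniformly from $C$ and requests $(a,x)$ with probability $\varepsilon/\sigma(x)$.
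>    - Let $B\subseteq C$ be a largest set of arms with a common scale $\sigma$. Let $m$ be the power of two with $m\le|B|<2m$.
>    - For each $\delta\in\{\sigma/4,\sigma/2,\dots,\frac12\}$, pass $B$ to a **Shrink**$(m,\delta)$ module and obtain $O_\delta$. Replace $C$ by $(C\setminus B)\cup\bigcup_\delta O_\delta$.
> 2. A **Final** module holds two copies of EXP4 with learning rate $\varepsilon_s$. Their experts are the $K!$ rankings, each recommending its best arm in $C\cup\{a\}$. The copies independently draw $x$ and $y$, and we set $a_s=x$. If scheduled, the module requests $(x,y)$, and each copy incurs loss 1 if its arm loses and 0 otherwise.
>
> Modules are separate for each stage and level, and Shrink modules are also separate for each $(\sigma,m,\delta)$. Let $M=O(L^6)$ be the number of modules.
>
> Independently in each round, schedule at most one module. Each Scale module has probability $1/M$, each Shrink module $\varepsilon/(\sigma M)$, and each Final module $\varepsilon/(\varepsilon_sM)$. Play the requested duel, or $(a_{s_*},a_{s_*})$ if there is none.

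**Theorem 5.** Under SST and STI, SlDB-Audit satisfies $\mathbb ER_T=\tilde O(\sqrt{KT})$.

*Proof (sketch).* Lemma 5.1 shows that the arms $a_s$ have total gap $\tilde O(\varepsilon_sT)$, whatever the quality of $a_{s-1}$. Comparisons with $a_{s-1}$ control the cost of exploration, since arms with gap about $\sigma$ are explored at rate $\varepsilon/\sigma$. Appendix C gives the full proof. ∎

**Corollary 7.** Let $\mathcal B$ be the bound of Theorem 3 or Theorem 5. Under the assumptions of that theorem, a single algorithm satisfies
$$\mathbb ER_T\lesssim\min\Big\{\sum_{i<j}\frac{\log T}{\Delta(i,j)},\ \mathcal B\Big\},$$
with the convention $1/0=\infty$.

**Remark 2.** Under SST, $\Delta(i,j)\ge\Delta(j-1,j)$ for $i<j$. So for positive gaps the first term is at most the first term of (1), and it has the form of the instance-specific lower bound in [18]. This branch is a routine use of the method of [20]. The new content is in Theorems 1(a), 3 and 5.

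## 6 Conclusion and Perspective

Without sleeping, SST and STI have no effect on the minimax regret. With sleeping, SST alone costs an extra factor $K^{1/4}$, and adding STI removes that factor, up to logarithms.

**Future Works.** Both algorithms enumerate exponentially many hypotheses, and the power of $L$ in Theorem 5 is large. Efficient versions remain open. Our landmark arguments need the available sets to be fixed in advance, so they do not cover adversaries that react to the learner. Under SST alone, our bounds also leave a gap when $T<K^{5/2}$.

# Supplementary Material

## A Appendix for Sec. 3

We use $\mathrm{kl}(\frac12,\frac12+u)\le4u^2$ for $|u|\le\frac14$.

**Proof of Theorem 1(a).** Put $n=\lfloor K/4\rfloor$, $\tau=\lfloor T/n\rfloor\ge4$, and
$$q=\Big\lceil\tfrac14\max\{\tau^{2/3},\tau/\sqrt K\}\Big\rceil\le\frac\tau2,\qquad\varepsilon=\frac1{8\sqrt q},\qquad\Gamma=\min\Big\{\frac14,\varepsilon\sqrt{K/2}\Big\}\ge\varepsilon .$$
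Set aside arms $h_1,\dots,h_n$, and call the others the pool. Draw a uniformly random sequence $w_1,\dots,w_n$ of distinct pool arms. Independently declare each $h_j$ *high* or *low* with equal probability. The positive gaps are as follows, and all other pairs tie.

- A high arm beats every pool arm by $\varepsilon$ and every low arm by $\Gamma$.
- The arm $w_i$ beats a low arm $h_j$ by $\Gamma$ if $i\le j$.

Rank the high arms first, then $w_1,\dots,w_n$, then the rest of the pool, then the low arms by increasing index. Every column of $\Delta$ is nonincreasing along this ranking, so SST holds.

Phase $j$ lasts $\tau$ rounds. It offers $h_j$ and the set $W$ of pool arms other than $w_1,\dots,w_{j-1}$, so $|W|\ge K/2$. Any rounds left after phase $n$ offer a single arm.

Condition on the history, on $w_1,\dots,w_{j-1}$, and on the types of $h_1,\dots,h_{j-1}$. The type of $h_j$ and the arm $w_j\in W$ are still independent and uniform. Let $\mathbb P_+$ be the law of the phase when $h_j$ is high, and $\mathbb P_w$ its law when $h_j$ is low and $w_j=w$. Let $\mathbb P_0$ be its law if all pairs tie.

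Let $E$ be the event that at least $q$ duels of the phase involve $h_j$. This event is determined by the phase stopped at the $q$-th such duel. For the stopped laws, the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_+)\le4q\varepsilon^2=\frac1{16},\qquad\frac1{|W|}\sum_{w\in W}\mathrm{KL}(\mathbb P_0,\mathbb P_w)\le\frac{4q\Gamma^2}{|W|}\le\frac1{16}.$$
By Pinsker's inequality, both $\mathbb P_+(E)$ and the average of $\mathbb P_w(E)$ are within $\frac14$ of $\mathbb P_0(E)$. Hence either $\mathbb P_+(E^c)\ge\frac14$, or the average of $\mathbb P_w(E)$ is at least $\frac14$.

When $h_j$ is high, $E^c$ costs at least $\varepsilon\tau/2$. When it is low, $E$ costs at least $\Gamma q/2$. The expected regret of the phase is therefore at least
$$\tfrac1{16}\min\{\varepsilon\tau,\Gamma q\}\gtrsim\min\{\tau^{2/3},K^{1/4}\sqrt\tau\}.$$
Sum over the $n$ phases, and fix an instance whose regret is at least the average. ∎

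**Proof of Theorem 1(b).** This is the standard argument, with $S_t=[K]$. When all pairs tie, some arm $w$ takes part in at most $2T/K\le T/2$ duels in expectation. Now let $w$ beat all other arms by $\varepsilon=\frac18\sqrt{K/T}$. This instance satisfies SST and STI.

The divergence between the two laws is at most $\frac18$. By Pinsker's inequality, $w$ takes part in at most $3T/4$ duels in expectation. The regret is at least $\varepsilon T/4$. ∎

## B Appendix for Sec. 4

### B.1 Technical lemmas

**Proof of Lemma 2.** Cut $[-\frac12,\frac12]$ at the points $\pm\frac1{2T}(9/8)^j$, $j\ge0$, into $O(L)$ closed cells. Two points $v,v'$ of one cell satisfy $|v-v'|\le|v'|/8+1/T$. The *pattern* of a matrix records the cell of each entry, with boundary points assigned to the cell nearer zero.

Once the arms of an SST matrix are sorted, the entries whose cells lie above a given cut form a staircase. There are at most $4^K$ staircases. So the set $\Theta$ of SST patterns has $|\Theta|\le K!\,4^{O(KL)}$, and $\ln|\Theta|\lesssim KL$.

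Start with uniform weights $W$ on $\Theta$. For a given pair, let $\Pi_\vartheta$ be the projection onto its cell in pattern $\vartheta$. Predict a value $\hat\Delta\in[-\frac12,\frac12]$ such that
$$\sum_\vartheta W(\vartheta)u_\vartheta=0,\qquad u_\vartheta=\Pi_\vartheta(\hat\Delta)-\hat\Delta .$$
A solution exists by the intermediate value theorem, and solutions can be chosen antisymmetrically.

After outcome $z$, multiply $W(\vartheta)$ by $1+\frac12u_\vartheta(z-\hat\Delta)\in[\frac12,\frac32]$. This preserves the total weight. For the true pattern, $u(\Delta-\hat\Delta)\ge u^2\ge d^2$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, its log-weight grows by at least $d^2/4$ in conditional expectation. Thus $\mathbb E\sum_t d_t(x_t,y_t)^2\le4\ln|\Theta|$. ∎

**Proof of Lemma 4.** We drop the index $t$. The learner has finitely many pairs and the payoffs are bounded. By the minimax theorem [6, Ch. 7], it suffices to fix a finitely supported distribution on plausible models and find one pair for which (4) has mean at most $100\varepsilon$. In this proof, models belong to the support of that distribution and $\mathbb E$ refers to it.

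Define
$$g(j)=\Delta(i^*,j),\qquad r_j=\mathbb Eg(j),\qquad p_i=\mathbb P(i^*=i),\qquad\bar r=\sum_ip_ir_i .$$
Let $Q=\{i:p_i>0\}$, $m=|Q|$ and $\kappa=m/\alpha$. Suppose that no suitable pair exists. Then, for all $a,b\in S$,
$$r_a>100\varepsilon,\qquad\alpha\,\mathbb Ed(a,b)^2+\phi(b)w(a,b)^2\le\varepsilon\,\frac{r_a+r_b}2.\tag{5}$$
The first inequality comes from the pair $(a,a)$. It also gives $1/T\le\varepsilon\le r_a/100$.

*Step 1: $\bar r$ is small.* Put $b_j=\sum_ip_i\hat\Delta(i,j)$ and $v_j=\sum_ip_i\mathbb Ed(i,j)^2$. By (5), $v_j\le\varepsilon(\bar r+r_j)/(2\alpha)$. Two applications of Cauchy–Schwarz give
$$\mathbb Ed(i^*,j)\le\sum_{i\in Q}\sqrt{p_i\mathbb Ed(i,j)^2}\le\sqrt{mv_j}.$$
Hence (3) implies
$$\tfrac34r_j\le b_j+\sqrt{\kappa\varepsilon(\bar r+r_j)/2}.\tag{6}$$
By antisymmetry, $\sum_jp_jb_j=0$. Averaging (6) over $j\sim p$ gives $\frac34\bar r\le\sqrt{\kappa\varepsilon\bar r}$. Therefore $\bar r\le2\kappa\varepsilon$, and so $\kappa>50$.

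*Step 2: a candidate ranked below a landmark has a large mean gap.* Call $h\in S$ a *landmark* if $\phi(h)\ge\kappa$. For a landmark, (5) gives $w(a,h)^2\le\varepsilon(r_a+r_h)/(2\kappa)$. Consequently,
$$r_a\le8\kappa r_h\quad\Longrightarrow\quad w(a,h)\le\sqrt{5\varepsilon r_h}\le r_h/4.\tag{7}$$
The same calculation, with Jensen's inequality and $\bar r\le2\kappa\varepsilon$, gives $\mathbb Ew(i^*,h)\le r_h/4$.

Suppose that $j\in Q$ is ranked below $h$ in some model. Let $\Delta'$ be a model in which $j$ is best. Any two models differ entrywise by at most $w$. So, whichever model $(\Delta,i^*)$ is drawn,
$$w(j,h)\ge\Delta'(j,h)\ge\Delta'(i^*,h)\ge g(h)-w(i^*,h).$$
Taking expectations gives $w(j,h)\ge\frac34r_h$. By (7),
$$r_j>8\kappa r_h\ge800\kappa\varepsilon.\tag{8}$$

*Step 3: choosing a typical model.* Let $j\in Q$ satisfy $r_j\ge800\kappa\varepsilon$. Then $v_j\le r_j^2/(800m)$, and (6) gives $b_j\ge0.7r_j$. By Markov's inequality,
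$$\mathbb P\Big(\sum_ip_id(i,j)>r_j/4\Big)\le\frac{16v_j}{r_j^2}\le\frac1{50m}.$$
By (3) and SST, $b_j\le\frac98g(j)+\sum_ip_id(i,j)+1/T$. Thus, with probability at least $0.98$,
$$g(j)\ge r_j/4\quad\text{for all }j\in Q\text{ with }r_j\ge800\kappa\varepsilon.\tag{9}$$

With probability at least $\frac34$, we also have $r_{i^*}\le4\bar r\le8\kappa\varepsilon$. Fix a model with both properties. For any other model $\Delta'$, with gap function $g'$,
$$g(h)\le\Delta'(i^*,h)+w(i^*,h)\le g'(h)+w(i^*,h).$$
Average over $\Delta'$ and apply (7). This gives
$$g(h)\le2r_h\quad\text{for every landmark }h.\tag{10}$$

*Step 4: the contradiction.* In the fixed model, suppose that $j\in Q$ lies below a landmark $h$ and above a landmark $h'$. By SST and (8)–(10),
$$2r_{h'}\ge g(h')\ge g(j)\ge r_j/4>2\kappa r_h .$$
In particular, $r_{h'}>2r_h$.

Since $m=\kappa\alpha>50L^2$, we can split the ranking of $S$ into $2L+1$ consecutive blocks, each with at least $m/(4L)$ members of $Q$. By plausibility, each block has an arm with $\mathrm{pos}\le16KL^2/m$. Such an arm is a landmark.

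Take a landmark from each odd block and a member of $Q$ from each even block. The last landmark then has $r_h>2^L\cdot100\varepsilon>1$. This is impossible. ∎

### B.2 Proof of Theorem 3

By Hoeffding's inequality, all confidence intervals are valid except with probability $K^2Te^{-4L}\le1/T$. A fixed set of $s$ arms has no member with $\mathrm{pos}\le4KL/s$ with probability at most $e^{-3L}$. The true rankings of the sets $S_t$ contain at most $K^2T$ consecutive runs, all fixed in advance. So the true model is plausible in every round with probability at least $1-2/T$.

Whether it is plausible in round $t$ is determined before that round's duel. Lemma 4 therefore gives
$$\mathbb ER_T\le1+100\varepsilon T+\frac1\varepsilon\,\mathbb E\sum_t\big(\alpha d_t(x_t,y_t)^2+\phi(y_t)w_t(x_t,y_t)^2\big).$$
By Lemma 2, the first part of the sum has mean $O(K^{3/2}L^3)$. For each pair, the squared widths over its duels sum to $O(L^2)$. The second part is thus at most $O(KL^2)\sum_h\phi(h)=O(K^{3/2}L^3)$. Substituting the value of $\varepsilon$ completes the proof. ∎

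## C Appendix for Sec. 5

### C.1 Technical lemmas

The first lemma lets us analyse each module as if it ran alone.

**Lemma 8 (Composition).** Consider an ordered family of modules. Suppose the input of each, including whether it is idle, is determined by a fixed sequence and the outputs of earlier modules. Suppose also that module $j$ is scheduled with probability $\rho_j$, independently in each round.

(a) Condition on the whole schedule and on the randomness and duel outcomes of the modules before $j$. Then all inputs of $j$ are fixed, its private randomness keeps its law, and it runs alone on its scheduled non-idle rounds.

(b) Let $\ell_t\ge0$ be determined before the scheduling draw of round $t$. Then $\mathbb E\sum_t\ell_t=\rho_j^{-1}\,\mathbb E\sum_{t:\,j\text{ scheduled}}\ell_t$.

*Proof.* Give each module its own independent table of duel outcomes. Given the schedule, the modules before $j$ do not depend on the table or the randomness of $j$ or of later modules. This proves (a). Part (b) holds because $\ell_t$ is independent of the draw in round $t$. ∎

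The next lemma is the central step. Call a list *long* if it has more than $\beta^2m$ arms.

**Lemma 9 (Audit).** There is an absolute constant $c_0\in(0,1]$ such that the following holds under SST, with $\beta=c_0L^{-3}$. Let $1\le m\le K$, a power of two $\theta\in[32/T,\frac14]$, a set $R\subseteq[K]$ and a finite set $\mathcal Z$ of experts be given.

The input in round $t$ consists of a set $B_t$ with $|B_t|\le2m$, a pivot $h_t\in R$, and a list $\Lambda_t^\zeta\subseteq B_t$ for each $\zeta\in\mathcal Z$. There is a module that outputs $O_t\subseteq B_t$ with $|O_t|\le\beta m$ and has two properties when it runs alone.

(a) It requests only duels $(i,h_t)$ with $i\in B_t$, each with probability at most $1/m$.

(b) Suppose some expert $\zeta^*$ always lists every $i\in B_t$ with $\Delta(i,h_t)>\theta$, and has a long list in $F$ rounds. Then the expected number of rounds in which some $i\in B_t\setminus O_t$ has $\Delta(i,h_t)\ge2\theta$ is
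$$\tilde O\Big(F+\frac{K+m|R|+m\ln|\mathcal Z|}{\theta^2}\Big).$$

*Proof.* Put $\eta=\theta^2/m$ and $\gamma=1/(8mL)$. The module has three parts.

*Voting.* Each expert starts with weight 1. If the experts with long lists hold at least a fraction $\beta$ of the weight, the round is *skipped*. The module then outputs $\emptyset$, requests nothing, and multiplies their weights by $1-\eta$.

Otherwise, $O_t$ contains $i$ when the experts whose lists contain $i$ and are not long hold at least a fraction $\beta$ of the weight. Thus $|O_t|\le\beta m$, and each omitted arm is listed by less than a fraction $2\beta$ of the weight. On receiving a *message* $(t,i)$, the module doubles the weight of every expert that lists $i$ in round $t$.

*Sampling.* At the start, draw independent $\xi_i\in[1,m]$ with $\mathbb P(\xi_i\ge x)=1/x$ on that interval. Then $\mathbb E\xi_i=1+\ln m\le L$.

If $\gamma\sum_{i\in B_t}\xi_i>1$, the module stops, and from then on outputs $\emptyset$. The variables $\xi_i/m$ lie in $[0,1]$ and their sum over $B_t$ has mean at most $2L$. By a Chernoff bound, the probability of ever stopping is at most $Te^{-4L}\le1/T$.

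Call $(t,i)$ *exposed* if the module has not stopped, round $t$ is not skipped, and $i\in B_t\setminus O_t$. Request at most one duel, choosing $(i,h_t)$ with probability $\gamma\xi_i$ for each exposed $(t,i)$. This proves (a).

*Betting.* Let $\mathcal V=\{0,2^{-L},2^{-L+1},\dots,\frac12\}$. A *profile* $g$ assigns to each $h\in R$ a nonincreasing function $g_h:[K]\to\mathcal V$. We also set $g_h(0)=0$. The set $\mathcal G$ of profiles has $\ln|\mathcal G|\le|R|L\ln(K+1)\le|R|L^2$.

A *strategy* is a profile $g$ together with a number $v_i\in\{0,\dots,K\}$ for each arm. Distribute unit wealth over the strategies according to the following law. The profile is uniform. Independently, each $v_i$ is 0 with probability $1-1/K$, and takes each other value with probability $K^{-2}$.

After a duel $(i,h)$ with outcome $z$, multiply the wealth of a strategy by $1+\lambda(z-\theta)$, where $\lambda=g_h(v_i)/4$. Let $\bar\lambda$ be the wealth-weighted mean of $\lambda$ before this update. Send the message $(t,i)$ with probability $\bar\lambda^2$.

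For the analysis, let $e_t(i)$ be $(\Delta(i,h_t)-\theta)_+$ rounded down to $\mathcal V$. Define
$$\mu_i=\sum_{t:\,(t,i)\text{ exposed}}e_t(i)^2,\qquad\nu_i=\gamma\xi_i\mu_i,$$
$$V=\mathbb E\sum_i\nu_i,\qquad G=\mathbb E\sum_i(\nu_i-24L)_+,\qquad H=\ln|\mathcal Z|+\ln|\mathcal G|+\eta F+\frac Km\ge1 .$$
Let $U$ be the expected number of skipped rounds. Let $N$ be the expected number of messages, and $N_+$ the expected number of messages with $e_t(i)>0$. With sums taken over the requested duels,
$$V=\mathbb E\sum e^2,\qquad N=\mathbb E\sum\bar\lambda^2,\qquad N_+=\mathbb E\sum\bar\lambda^2\mathbf 1\{e>0\}.$$
Until $c_0$ is fixed in Step 4, no hidden constant depends on it.

*Step 1: the weights.* A message multiplies the total weight by at most $1+2\beta$, and a skip multiplies it by at most $1-\eta\beta$. The weight of $\zeta^*$ doubles at every message with $e>0$, and is reduced at most $F$ times. Comparing logarithms gives
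$$N_+\ln2+\eta\beta U\le\ln|\mathcal Z|+2\eta F+2\beta N.\tag{11}$$

*Step 2: the wealth.* Let $\mathcal W$ be the final total wealth. A duel multiplies the total wealth by $1+\bar\lambda(z-\theta)$. We have $|z-\theta|\ge\frac14$ and $\Delta-\theta\le2e+1/T$. Also $\ln(1+u)\le u-u^2/4$ for $|u|<1$. With Cauchy–Schwarz, these give
$$\mathbb E\ln\mathcal W\le2\sqrt{N_+V}+1-N/64 .$$

For a lower bound, let $E_i$ be the product of the factors $1+e_t(i)(z_t-\theta)/4$ over the duels in which $i$ was sampled. By SST, the rounded excess is nonincreasing in the rank of $i$, so it defines a profile. Keep only the strategies that use this profile and have each $v_i$ equal to 0 or to the true rank of $i$. Since $(1-1/K)^K\ge\frac14$,
$$\mathcal W\ge\frac1{4|\mathcal G|}\prod_i\max\{1,E_i/K^2\}.$$

The inequality $(1+u)^{-1}\le1-u+2u^2$ holds for $|u|\le\frac12$. So the reciprocal of a factor of $E_i$ has conditional mean at most $1-e_t(i)^2/8$. Averaging over whether $i$ is sampled gives at most $\exp(-\gamma\xi_ie_t(i)^2/8)$ in each exposed round.

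Hence $X_i=\nu_i/8-\ln E_i$ satisfies $\mathbb Ee^{X_i}\le1$, and so $\mathbb E(X_i-\ln K)_+\le1/K$. Moreover,
$$(\ln E_i-2\ln K)_+\ge\tfrac18(\nu_i-24L)_+-(X_i-\ln K)_+ .$$
Thus $\mathbb E\ln\mathcal W\ge G/8-\ln|\mathcal G|-3$. The two bounds on the wealth give
$$G+N\lesssim\sqrt{N_+V}+H.\tag{12}$$

*Step 3: the random rates.* The numbers $\mu_i$ depend on $\xi$, but only through the *transcript* $\omega$, which consists of the stopping round and the set of messages. Indeed, the inputs are fixed and voting is deterministic given the messages.

Give a transcript with $n$ messages the length $c(\omega)=2L(n+1)$. Then
$$\sum_\omega e^{-c(\omega)}\le(T+1)e^{-2L}(1+e^{-2L})^{KT}\le1.$$
Suppose random variables $Z_\omega$ satisfy $\mathbb Ee^{Z_\omega}\le1$ for each fixed $\omega$. For the realized transcript $\hat\omega$, Jensen's inequality gives
$$\mathbb EZ_{\hat\omega}\le\mathbb Ec(\hat\omega)+\ln\mathbb E\sum_\omega e^{Z_\omega-c(\omega)}\le2L(N+1).\tag{13}$$

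Fix $\omega$, put $s_i=\gamma\mu_i(\omega)/(24L)$, and define
$$A_\omega=\sum_i\min\{1,s_i\xi_i\},\qquad A'_\omega=\sum_i\mathbf 1\{s_i\xi_i\ge2\}.$$
Let $\bar A_\omega$ and $\bar A'_\omega$ be their means over $\xi$. The $i$-th term of $A_\omega$ has mean at most $\min\{1,Ls_i\}$. If $s_i\ge2/m$, the $i$-th term of $A'_\omega$ has mean $\min\{1,s_i/2\}$. Therefore
$$\bar A_\omega\le2L\bar A'_\omega+2LK/m.$$

Both sums have independent terms in $[0,1]$. So (13) applies to $Z_\omega=A_\omega-2\bar A_\omega$ and to $Z_\omega=\frac12\bar A'_\omega-A'_\omega$. Combining the three inequalities,
$$\mathbb EA_{\hat\omega}\lesssim L\,\mathbb EA'_{\hat\omega}+L^2(N+1)+LK/m .$$
Now $V=G+24L\,\mathbb EA_{\hat\omega}$ and $24L\,\mathbb EA'_{\hat\omega}\le G$. It follows that
$$V\lesssim L^3(G+N+H).\tag{14}$$

*Step 4: conclusion.* By (12) and (14), $V\lesssim L^3(\sqrt{N_+V}+H)$. Hence $V\lesssim L^6N_++L^3H$. Then (12) gives $N\lesssim L^3N_++H$, and (11) gives $N_+\lesssim H+c_0N_+$.

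Fix $c_0$ small enough to absorb the last term. We obtain
$$N_+\lesssim H,\qquad N\lesssim L^3H,\qquad V\lesssim L^6H,\qquad U\lesssim H/(\eta\beta).$$

A round counted in (b) comes at or after the stop, is skipped, or has an exposed arm with $e_t(i)\ge\theta$. Since $\xi_i\ge1$, the expected number of such rounds is at most
$$1+U+\frac V{\gamma\theta^2}=\tilde O(H/\eta).$$
This is the claimed bound. ∎

### C.2 Proof of Lemma 5.1

Put $\theta=\delta/2$, $n=\lceil32L/\theta^2\rceil$ and $Y_t=R\cap B_t$. If $Y_t$ is empty or $|Y_t|>6k$, output $\emptyset$ and request nothing. Otherwise use the following three modules, in this order, each scheduled with probability $\frac13$.

- **Pivot** has its own forecaster from Lemma 2. It outputs $h_t\in\arg\min_{h\in Y_t}\max_{y\in Y_t}\hat\Delta_t(y,h)$, and requests a uniform pair from $Y_t^2$.
- **Test** requests a uniform pair $(i,y)$ from $B_t\times Y_t$, called a *test of $i$ against $y$*. It outputs the expert lists defined below.
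- **Audit** is the module of Lemma 9.

The output of Shrink is the output of Audit together with $Y_t$. Its size is at most $\beta m+6k\le2\beta m$. An arm is played only if it is a landmark, is drawn by Test, or is drawn by Audit. This proves (a).

An expert is a pair of maps $\rho,\psi:R\to[K]$, so $\ln|\mathcal Z|\le2|R|L$. It *clears* arm $i$ in round $t$ if there is an integer interval $I\subseteq[\psi(h_t),K]$ such that:

- $i$ has had at least $n$ tests against landmarks $y$ with $\rho(y)\in I$; and
- the first $n$ of these outcomes $z$ have average at most $\theta/4$.

Its list consists of the arms of $B_t$ that it does not clear. The expert $\zeta^*$ uses the true ranks $\rho(y)=y$, and $\psi(h)=\min\{v:\Delta(v,h)\le\theta/2\}$.

*Step 1: good events.* With probability $1-O(1/T)$, the following hold:

- $|R|\le6kK/m$, and $|Y_t|\le6k$ for all $t$;
- for all $t$, every run of at least $\beta^2m/(2L)$ consecutive members of $B_t$ contains a landmark.

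The first item follows from Chernoff bounds. For the second, each of at most $K^2T$ runs is missed with probability at most $e^{-3L}$. Fix such an $R$, and write $y_t^*=\min Y_t$.

Next consider each pair $(i,I)$ for which $n$ tests of $i$ against landmarks of true rank in $I$ occur. Let $\mathcal E$ be the event that, for all these pairs, the average of the first $n$ outcomes is within $\theta/4$ of the average of their means. By the Azuma–Hoeffding inequality, $\mathbb P(\mathcal E^c)\le2K^3e^{-4L}\le1/T$.

*Step 2: $\zeta^*$ lists every arm that it must.* Suppose $\Delta(i,h_t)>\theta$. By (2), $\Delta(i,\psi(h_t))>\theta/2$. By SST, $\Delta(i,y)>\theta/2$ for every $y\ge\psi(h_t)$. So on $\mathcal E$, the expert $\zeta^*$ does not clear $i$.

*Step 3: the pivot is usually good.* Suppose $d_t\le\theta/8$ on $Y_t^2$. By (3), $\max_{y\in Y_t}\hat\Delta_t(y,y_t^*)\le5\theta/32$. The choice of $h_t$ then gives $\hat\Delta_t(y_t^*,h_t)\le5\theta/32$. By (3) again, $\Delta(y_t^*,h_t)\le\theta/2$, which means $\psi(h_t)\le y_t^*$.

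Each pair in $Y_t^2$ is requested by Pivot with probability at least $1/(108k^2)$. By Lemma 2, the expected number of rounds with $\psi(h_t)>y_t^*$ is $\tilde O(K/\theta^2)$.

*Step 4: the list of $\zeta^*$ is usually not long.* For $i\in B_t$ with $i\ge y_t^*$, choose $j\ge0$ with $2^j\le i-y_t^*+1<2^{j+1}$. Define the integer interval
$$I_t(i)=[i-2^j+1,\,i]\subseteq[y_t^*,i].$$
Call $i\in B_t$ *covered* if $i\ge y_t^*$ and $I_t(i)$ meets $Y_t$.

The interval $I_t(i)$ contains $y_t^*+2^j-1$. So the uncovered arms with a given $j$ lie in a single run of $B_t$ without landmarks. The arms better than $y_t^*$ form one more such run. There are at most $L$ runs in total, and so at most $\beta^2m/2$ uncovered arms.

Let $\mathcal U_t$ be the set of covered arms $i$ that have had fewer than $n$ tests against landmarks in $I_t(i)$. Keep a test counter for each of the at most $KL$ pairs $(i,j)$. With conditional probability at least $|\mathcal U_t|/(36mk)$, round $t$ increments a counter whose value is below $n$. Hence
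$$\mathbb E\sum_t|\mathcal U_t|\le36mk\cdot KLn .$$

Suppose that $\mathcal E$ holds and $\psi(h_t)\le y_t^*$. Tests of $i$ against $I_t(i)$ have nonpositive means, so $\zeta^*$ clears every covered arm outside $\mathcal U_t$. Its list can then be long only if $|\mathcal U_t|\ge\beta^2m/2$. Together with Step 3, this shows that the number $F$ of its long lists satisfies $\mathbb E[F\mathbf 1_{\mathcal E}]=\tilde O(K/\theta^2)$.

*Step 5: conclusion.* The output of Shrink contains $Y_t$. So in a failed round, Audit omits $b_t$ and $\Delta(b_t,h_t)\ge\delta=2\theta$.

Condition as in Lemma 8(a) for Audit. This determines $F$ and whether $\mathcal E$ holds. On $\mathcal E$, Lemma 9 applies, with $m|R|+m\ln|\mathcal Z|=\tilde O(K)$. Lemma 8(b) extends its bound to all rounds at the cost of a factor 3. The exceptional events of Step 1 contribute $O(1)$ rounds in expectation. This proves (b). ∎

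### C.3 Proof of Theorem 5

We may assume $T\ge2^{18}$, since the claim is trivial for smaller $T$. We have $\varepsilon>\frac14\sqrt{K/T}$, so $K/\varepsilon\le16\varepsilon T$ and every margin $\delta$ is at least $64/T$.

There are at most $L$ scales and at most $L$ margins. An active level therefore has $|B|\ge|C|/L$ and $m\ge m_0$, and it retains at most $2\beta mL\le|B|/2$ arms of $B$. It multiplies $|C|$ by at most $1-1/(2L)$. So the Final module always receives at most $2Lm_0+1=\tilde O(1)$ arms.

We apply Lemma 8 with the modules in the order in which they are called. Fix a stage $s$, write $a=a_{s-1}$, and suppress the index $t$.

*Step 1: the Scale modules.* At an active level, put
$$\chi=\frac1{|C|}\sum_{x\in C}\frac{d(a,x)^2}{\sigma(x)},$$
where $d$ is the error of that level's forecaster. Put $\chi=0$ if the level is idle. The module plays $(a,x)$ with probability $\varepsilon/(M|C|\sigma(x))$. Lemma 2 and (3) give
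$$\mathbb E\sum_t\chi\lesssim MKL/\varepsilon=\tilde O(\varepsilon T),\qquad D(a,x)\lesssim\sigma(x)+\frac{d(a,x)^2}{\sigma(x)}.\tag{15}$$

*Step 2: the loss at one level.* Let $b$ and $b'$ be the best arms of $C\cup\{a\}$ before and after the level, and let $\ell=\Delta(b,b')$. Let $F_\delta$ indicate failure of the Shrink module called with margin $\delta$. Let $R$ be the landmark set of the one called with margin $\sigma/4$. We claim that
$$\ell\le\varepsilon_s+2\sum_\delta\delta F_\delta+16\sum_{y\in R\cap B}\frac{d(a,y)^2}\sigma.\tag{16}$$

Suppose $\ell>0$. Then $b=\min B$, no $O_\delta$ contains $b$, and every $y$ in any $O_\delta$ has $\Delta(b,y)\ge\ell$. There are three cases.

- If $\ell\ge\sigma/4$, the module with $\delta\in(\ell/2,\ell]$ fails, and (16) holds.
- If $\ell<\sigma/4$, and either $\sigma=\varepsilon_s$ or $F_{\sigma/4}=1$, then (16) is immediate.
- Otherwise, some $y\in R\cap B$ has $\Delta(a,y)\le\Delta(b,y)<\sigma/4$, whereas $\hat\Delta(a,y)>\sigma/2$. By (3), $d(a,y)\ge\sigma/8$, which gives (16).

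By Lemmas 5.1 and 8, each Shrink module satisfies
$$\delta\,\mathbb E\sum_tF_\delta=\tilde O\Big(\delta\cdot\frac\sigma\varepsilon\cdot\frac K{\delta^2}\Big)=\tilde O(\varepsilon T).$$
The landmarks are independent of the earlier modules, and $m\ge|C|/(2L)$. So the last sum in (16) has conditional mean at most $2kL\chi$. With (15), this gives $\mathbb E\sum_t\ell=\tilde O(\varepsilon_sT)$.

*Step 3: the Final module.* We use the standard guarantee for EXP4 with importance-weighted losses ([3]; see [5, Theorem 4.2 and its proof]). Suppose there are $N$ experts, at most $n$ actions per round, and losses in $[0,1]$ that may depend on the past. With learning rate $\eta$, the expected regret over $T'$ rounds against any fixed expert is at most $\ln N/\eta+\eta nT'/2$.

Let $b$ be the best arm in the module's input. Against the true ranking, the two copies have conditional expected regrets $\Delta(b,y)-\Delta(x,y)$ and $\Delta(b,x)-\Delta(y,x)$. The module is scheduled at most $\varepsilon T/\varepsilon_s$ times in expectation. Adding the two guarantees gives
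$$\mathbb E\sum_{t\text{ scheduled}}\big(\Delta(b,x)+\Delta(b,y)\big)=\tilde O(K/\varepsilon_s+\varepsilon T)=\tilde O(\varepsilon T).\tag{17}$$
By Lemma 8(b), the same sum over all rounds has mean $\tilde O(\varepsilon_sT)$.

The best arm at the start of the stage is $i_t^*$. Chaining the losses of the levels and of the Final module with (2), we obtain
$$\mathbb E\sum_t\Delta(i_t^*,a_s)=\tilde O(\varepsilon_sT).\tag{18}$$
This argument did not use the quality of $a_{s-1}$, so the hidden factor does not grow with $s$. For $s=0$, (18) is trivial.

*Step 4: the regret.* By (18), the rounds without a requested duel cost $\tilde O(\varepsilon T)$. For an arm $x$ in a duel requested during stage $s$, (2) gives
$$\Delta(i_t^*,x)\le\Delta(i_t^*,a)+D(a,x).$$

Given the outputs of the round, each module of the stage plays a duel with probability at most $\varepsilon/\varepsilon_s$. By (18) for stage $s-1$, the first term contributes $\tilde O(\varepsilon T)$ per module.

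For a Final module, $D(a,x)\le\Delta(b,x)$, so (17) bounds the second term. For a Scale or Shrink module, its expected total is at most
$$\tilde O(1)\cdot\mathbb E\sum_t\frac1{|C|}\sum_{x\in C}\frac\varepsilon{\sigma(x)}D(a,x)\le\tilde O(1)\cdot\mathbb E\sum_t(\varepsilon+\chi)=\tilde O(\varepsilon T).$$
The sums run over rounds in which the level is active. We used Lemmas 5.1(a) and 8 for Shrink, and then (15).

Summing over the $M$ modules gives $\mathbb ER_T=\tilde O(\varepsilon T)=\tilde O(\sqrt{KT})$. ∎

### C.4 Proof of Corollary 7

Let $u_t(i,j)$ be the upper end of the confidence interval of Section 4, so that $u_t(i,j)+u_t(j,i)=w_t(i,j)$. Define
$$Q_t=\{j\in S_t:u_t(j,i)\ge0\text{ for all }i\in S_t\}.$$
Draw $(x_t,y_t)$ from a mixed Nash equilibrium of the game on $Q_t$ with payoffs $u_t(x,y)$ and $u_t(y,x)$. If $Q_t$ is empty, play any pair. As soon as $\sum_tw_t(x_t,y_t)$ exceeds $\mathcal B$, switch to a fresh copy of Algorithm 1 or Algorithm 2, as appropriate.

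While the intervals are valid, $i_t^*\in Q_t$. Neither player gains by deviating to $i_t^*$. So the conditional expected regret of the round is at most the conditional mean of $w_t(x_t,y_t)/2$.

While the intervals are valid, a pair $i<j$ can also lie in $Q_t$ only if $w_t(i,j)\ge\Delta(i,j)$. Its widths then sum to $O(L/\Delta(i,j))$. Put $\mathcal H=\sum_{i<j}L/\Delta(i,j)$. Outside an event of probability $1/T$, the widths before the switch sum to $O(\min\{\mathcal H,\mathcal B\})$, and a switch occurs only if $\mathcal B\lesssim\mathcal H$.

Given the switching time, the remaining sets form a fixed sequence, so the expected regret after the switch is at most $\mathcal B$. Since $L\lesssim\log T$, the corollary follows. ∎
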